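# Two-Sided Combinatorial Bounds for Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vorontsov's combinatorial theorem bounds the fraction of training–testing partitions on which a learning method overfits by the local growth function times a hypergeometric tail. We keep the exact tail and replace the growth function with a quantity obtained by clustering the error vectors at all scales of Hamming distance. The new bound is explicit and never exceeds the old one. We also prove a converse for every family of algorithms: the new complexity factor is optimal up to a power that depends only on the ratio of the training and testing sizes. The converse is uniform in the sample size, the accuracy, and the incorrectness degree, and it does not involve the VC-dimension.

*Keywords:* overfitting, local growth function, hypergeometric distribution, clustering, majorizing measures.

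The main theorem of [1] charges one hypergeometric tail for each error vector that a learning method can produce. Similar vectors overfit on nearly the same partitions, so the total can be far too large. Later work reduced this loss in several ways. The question addressed here is how large the correct factor is for an arbitrary given family.

Section 1 fixes the notation, and Section 2 reviews earlier bounds. Section 3 defines a cluster growth function by a recursion with nested square roots. Section 4 proves the resulting upper bound (Theorem 3).

Section 5 proves the converse (Theorem 6). The two theorems are easiest to read when each algorithm, taken alone, overfits on the same fraction $\gamma$ of partitions. Our bound is then $\Delta^*\gamma$, where $\Delta^*$ is at most the local growth function. Some method using only the same algorithms overfits on a fraction at least $e^{-1}(\Delta^*)^{1/K}\gamma$, where $K$ depends only on the ratio of the two sample sizes. Corollary 1 gives the general form.

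Section 6 contains applications and an example separating the new bound from earlier ones. Section 7 describes the overestimation that remains.

## 1. THE OVERFITTING FUNCTIONAL

Let $X^L$ consist of $L=l+k$ distinct objects. A partition is specified by its training set $S\subset X^L$, $|S|=l$. The symbols $\mathsf P$ and $\mathsf E$ denote fractions of, and averages over, all partitions. The data are not assumed to be random. Put
$$p=l/L,\qquad \tau=\min(l,k)/L .$$
The letter $K$ denotes constants that depend only on $\tau$ and may change between occurrences.

We identify an algorithm with the set $a\subseteq X^L$ on which it errs, and sets with their indicator vectors. The Hamming distance is $\rho(a,b)=|a\triangle b|$. If $|a|=m$, the number of training errors $|a\cap S|$ has the distribution
$$h_m(j)=\binom mj\binom{L-m}{l-j}\Big/\binom Ll,\qquad H_m(s)=\sum_{j\le s}h_m(j).$$

A learning method $\mu$ assigns an algorithm $\mu(S)$ to each $S$. Let $Q=Q^{lk}_{\nu,\varepsilon}(\mu,X^L)$ be the fraction of partitions on which the testing error frequency of $\mu(S)$ exceeds its training error frequency by more than $\varepsilon$. The sets $\mu(S)$ form the *local family*, and their number $\Delta$ is the *local growth function*. Let $\sigma$ be an upper bound on the *incorrectness degree* $\max_S|\mu(S)\cap S|/l$. The value $\sigma=1$ is always allowed.

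**Definition 1.** The *threshold* $s_a$ is the largest integer $s$ such that $s\le\sigma l$ and $s<p(|a|-\varepsilon k)$. For an algorithm $a$ and a family $G$, put
$$\Omega_a=\{S:|a\cap S|\le s_a\},\qquad \gamma_a=\mathsf P(\Omega_a),\qquad U(G)=\mathsf P\Big(\bigcup_{a\in G}\Omega_a\Big).$$

The combinatorial factor $\Gamma=\Gamma^l_L(\varepsilon,\sigma)$ of [1] is the maximum of $\gamma_a$ over all $a\subseteq X^L$. Theorem 2 of [1], with the nonstrict sign that its proof gives, reads
$$Q\le\Delta\,\Gamma. \tag{1.1}$$

Algorithms with $\gamma_a=0$ contribute nothing and are excluded from all families below. Let $A$ be what remains of the local family. Then $Q\le U(A)$.

Equality holds for the method that returns some $a\in A$ with $S\in\Omega_a$ whenever there is one, and returns $\mu(S)$ otherwise. Hence $U(A)$ *is the largest value of $Q$ among methods with outputs in the given local family and incorrectness degree at most $\sigma$.* If $\sigma=1$ and all sets in $A$ have the same size, empirical risk minimization over $A$ attains it.

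We also write
$$\delta_a(S)=p|a|-|a\cap S|,\qquad u_a=p|a|-s_a>0,\qquad \theta_a=u_a/|a|\in(0,1),$$
so that $\Omega_a=\{\delta_a\ge u_a\}$.

## 2. EARLIER BOUNDS

Within the combinatorial theory, Vorontsov [2] computed the overfitting probability of empirical risk minimization for several model families. The splitting and connectivity bound [3] gives the algorithms weights determined by inclusions between their error sets. It reduces to counting when all error sets have the same size. Frey and Tolstikhin [4] split a family into clusters and enlarge each cluster to a tractable family. This is the closest earlier combinatorial bound, and our use of clusters and enclosing balls follows their idea. Exact hypergeometric tails are combined with prior weights or with the growth function in [5, 6]. To our knowledge, none of these bounds has a converse valid for every family.

Another approach estimates the mean of the largest deviation and then applies a concentration inequality [7–9]. It accounts for similarity between algorithms but gives up the exact tail. For independent samples and VC classes, Talagrand [10] obtained Hoeffding's exponent with a polynomial factor that is sharp in a worst-case sense.

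Two-sided results for arbitrary families are known for *expected* suprema, namely the majorizing measure theorem [11] and the Bernoulli theorem [12]. They determine a deviation up to a constant factor, which does not determine the ratio $U(A)/\Gamma$. The closest analogue of our converse is Mourtada's theorem [13]. It determines the logarithm of the Shtarkov integral [14] of a Gaussian model, up to constants, from covering numbers and local widths.

We borrow three ideas for the converse. The division into a global packing and a local width comes from [13]. The integration of an estimation error over noise levels in Lemma 5 is due to Zadik [15] and to Liu and Zadik [16]; that lemma is a majorizing measure estimate for binary vectors. The weights in the last step of Theorem 6 are spread measures, as used in the theory of expectation thresholds [17, 18].

## 3. THE CLUSTER GROWTH FUNCTION

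For a nonempty family $G$, let $\operatorname{rad}G=\min_{c\subseteq X^L}\max_{a\in G}\rho(a,c)$.

**Definition 2.** For $\beta>0$, the *cluster growth function* is
$$D_\beta(G)=\min_{G=\bigsqcup G_i}\ \sum_i\min\Big\{e^{\beta\operatorname{rad}G_i},\ \ e^{\beta^2\operatorname{rad}G_i/4}\sqrt{D_{2\beta}(G_i)}\Big\}, \tag{3.1}$$
where the outer minimum is over all splittings of $G$ into nonempty clusters.

For $\beta\ge4$ the second entry cannot be the smaller one and is omitted, so the recursion is finite. Splitting into singletons shows that $1\le D_\beta(G)\le|G|$.

For $f\in\mathbb R^L$, define a distribution on training sets by
$$P_f(S)=e^{-\langle f,S\rangle-\Lambda(f)},\qquad \Lambda(f)=\ln\sum_{|S|=l}e^{-\langle f,S\rangle}.$$

**Definition 3.** The *tilted combinatorial factor* is
$$\Gamma_\beta(G)=\max_{a\in G}\frac{\gamma_a}{P_{\beta a}(\Omega_a)},\qquad\text{where}\quad P_{\beta a}(\Omega_a)=\frac{\sum_{j\le s_a}e^{-\beta j}h_{|a|}(j)}{\sum_je^{-\beta j}h_{|a|}(j)} .$$

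As $\beta\to\infty$, this factor tends to $\max_{a\in G}\gamma_a\le\Gamma$. Lemma 4(b) gives a finite $\beta$ for which the loss is at most $4/3$. Also, Hoeffding's inequality for sampling without replacement [19] gives
$$\frac{\gamma_a}{P_{\beta a}(\Omega_a)}\le e^{-\beta u_a}\,\mathsf Ee^{\beta\delta_a}\le\exp\Big(-\beta u_a+\frac{\beta^2}8\min(|a|,L-|a|)\Big). \tag{3.2}$$

**Definition 4.** The *price* of a cluster $G$ is the smaller of
$$\inf_{\beta>0}D_\beta(G)\Gamma_\beta(G)\qquad\text{and}\qquad\min_{g\subseteq X^L}H_{|g|}\Big(\max_{a\in G}\,(s_a+|g\setminus a|)\Big). \tag{3.3}$$
The *cluster bound* $B(G)$ is the least total price of a splitting of $G$ into clusters, with $B(\varnothing)=0$.

The second price is the measure of one Hamming ball containing all the events $\Omega_a$. It is needed for methods that make few training errors. Taking $g=\varnothing$ shows that $B(G)\le1$.

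Suppose that we complement $S$ and all error sets, exchange $l$ and $k$, and replace $s_a$ with $s_a+k-|a|$. This preserves the events $\Omega_a$, the numbers $u_a$, the distances, and both prices. We use this symmetry to reduce to the case $|a|\le L/2$. The reduction is legitimate because Section 5 requires only that the thresholds be integers with $s_a<p|a|$ and $\gamma_a>0$.

## 4. THE UPPER BOUND

**Lemma 1.** *Under any $P_f$, the variance of $|a\cap S|$ is at most $|a|/4$. Moreover, for all $f,v\in\mathbb R^L$,*
$$\Lambda(f+v)+\Lambda(f-v)-2\Lambda(f)\le\|v\|^2/2 .$$

**Proof.** Fix two objects. Let $e_n$ be the elementary symmetric polynomials in the weights $e^{-f_i}$ of the other objects. The covariance of the two inclusion indicators has the sign of $e_{l-2}e_l-e_{l-1}^2$, which is nonpositive by Newton's inequality. This proves the first claim.

The Hessian of $\Lambda$ is the covariance matrix of $S$. Its diagonal entries are at most $1/4$, its other entries are nonpositive, and its rows sum to zero. By Gershgorin's theorem its eigenvalues are at most $1/2$, which proves the second claim. ∎

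**Lemma 2.** *For all $f$, $\beta>0$, and $G$,*
$$\sum_S\max_{a\in G}P_{f+\beta a}(S)\le D_\beta(G).$$

**Proof.** We use induction on the number of doublings needed to make $\beta\ge4$. The left side is subadditive in $G$. It is therefore enough to bound it by each entry of (3.1) for one cluster, with center $c$ and radius $r$.

The function $\langle a-c,S\rangle$ has oscillation at most $r$. Hence $P_{f+\beta a}\le e^{\beta r}P_{f+\beta c}$, which gives the first entry and the base of the induction.

Lemma 1, applied at the point $f+\beta a$ with $v=\beta(a-c)$, gives
$$P_{f+\beta a}(S)\le e^{\beta^2r/4}\sqrt{P_{f+\beta c}(S)\,P_{(f-\beta c)+2\beta a}(S)} .$$
Take the maximum over $a$, sum over $S$, and apply the Cauchy–Schwarz inequality. The induction hypothesis for $2\beta$ and $f-\beta c$ gives the second entry. ∎

**Theorem 3.** *For any method $\mu$, data set $X^L$, $\varepsilon\in[0,1)$, and $\beta>0$,*
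$$Q\le D_\beta(A)\,\Gamma_\beta(A). \tag{4.1}$$
*More generally, $U(G)\le B(G)\le\sum_{a\in G}\gamma_a$ for every family $G$. In particular,*
$$Q\le B(A)\le\Delta\,\Gamma. \tag{4.2}$$

**Proof.** Order the members of $G$. Let $V_a$ be the set of those $S$ for which $a$ is the first minimizer of the score $|b\cap S|-s_b$ over $b\in G$. The sets $V_a$ are disjoint, and $U(G)=\sum_a\mathsf P(V_a\cap\Omega_a)$.

We claim that $\mathsf P(V_a\mid|a\cap S|=j)$ is nonincreasing in $j$. Let $j$ and $j-1$ both be possible values, and take $S$ uniformly subject to $|a\cap S|=j$. Exchange a random object of $S\cap a$ for a random object outside $S\cup a$. By symmetry, the new set is uniform subject to $|a\cap S|=j-1$. The score of $a$ falls by one and no other score falls by more, so membership in $V_a$ is preserved. This proves the claim.

The density of $P_{\beta a}$ with respect to $\mathsf P$ is also a nonincreasing function of $|a\cap S|$. Chebyshev's inequality for two monotone functions, applied conditionally on $\Omega_a$, yields
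$$\mathsf P(V_a\mid\Omega_a)\le P_{\beta a}(V_a\mid\Omega_a)\le P_{\beta a}(V_a)/P_{\beta a}(\Omega_a).$$
Multiply by $\gamma_a$, sum over $a$, and use Lemma 2 with $f=0$:
$$U(G)\le\Gamma_\beta(G)\sum_aP_{\beta a}(V_a)\le\Gamma_\beta(G)D_\beta(G).$$
This proves (4.1) and shows that the first price bounds $U(G)$.

The second price bounds $U(G)$ because $|g\cap S|\le|a\cap S|+|g\setminus a|$. Since $U$ is subadditive, $U\le B$. Finally, the choice $g=a$ shows that the price of $\{a\}$ is at most $\gamma_a$. ∎

Letting $\beta\to\infty$ in (4.1) also recovers (1.1). The minima in (3.1) and (3.3) need not be found, since any choice of clusters gives a valid bound.

## 5. THE CONVERSE

**Lemma 4.** *Let $|a|=m\le L/2$. Let $s<pm$ be an integer with $H_m(s)>0$, and put $\theta=p-s/m$. Then:*

*(a) $H_m(s-y)\le e^{-\theta y}H_m(s)$ for all $y\ge0$, and $H_m(s)\le h_m(s)/\theta$;*

*(b) if $16(\theta+m^{-1/2})/\tau\le\beta\le8$, then $P_{\beta a}(|a\cap S|\le s)\ge3/4$;*

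*(c) $2\theta^2m\le\ln(1/H_m(s))\le K(1+\theta^2m)$.*

**Proof.** We use the identities
$$j(k-m+j)\,h_m(j)=(m-j+1)(l-j+1)\,h_m(j-1),$$
$$(m-j)(l-j)=j(k-m+j)+L(pm-j).$$

(a) For $j\le s$, the second identity and $k-m+j\le L$ give $(m-j)(l-j)\ge pm(k-m+j)$. By the first identity,
$$h_m(j-1)\le \frac{j}{pm}\,h_m(j)\le(1-\theta)h_m(j).$$
Both claims follow by summation.

(b) Let $X=|a\cap S|$ under $P_{\beta a}$, and write its mean as $x=pm-v$. The first identity gives $E[(m-X)(l-X)]=e^\beta E[X(k-m+X)]$. The second identity and Jensen's inequality then give
$$Lv=(e^\beta-1)\,E[X(k-m+X)]\ge\beta x(k-m+x).$$
If $v<\tau m/2$, then $x\ge pm/2$ and $k-m+x=(1-p)(L-m)-v\ge(1-p)L/4$. Hence $v\ge\beta\tau m/16$. If $v\ge\tau m/2$, the same bound holds because $\beta\le8$. Thus $x\le s-\sqrt m$. Now apply Lemma 1 and Chebyshev's inequality.

(c) The left inequality is Hoeffding's [19]. For the right one, put $\beta=16(\theta+m^{-1/2})/\tau$. If $\beta\le8$, then (b), the Cauchy–Schwarz inequality, and Lemma 1 give
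$$9/16\le H_m(s)\,e^{\Lambda(2\beta a)+\Lambda(0)-2\Lambda(\beta a)}\le H_m(s)\,e^{\beta^2m/2}.$$
If $\beta>8$, evaluate $h_m(j)=\binom lj\binom k{m-j}/\binom Lm$ at $j=\max(0,m-k)$. This gives $H_m(s)\ge(\tau/e)^m\ge e^{-K\beta^2m}$. In both cases the claim follows from $\beta^2m\le K(1+\theta^2m)$. ∎

Let $R(G)=E\max_{a\in G}\langle\xi,a\rangle$, where $\xi$ is a vector of independent uniform signs.

**Lemma 5.** *For $0<\beta\le1/4$,*
$$\ln D_\beta(G)\le154+900\,\beta R(G)+22\,\beta^2\operatorname{rad}G .$$

**Proof.** *Decoding errors.* Fix $a\in G$. Obtain $Y$ by flipping each coordinate of $a$ independently with probability $q$. Let $\hat a=\hat a(Y)$ be the first member of $G$ nearest to $Y$. Put
$$\Phi=\rho(Y,a)-\rho(Y,\hat a),\qquad\varphi(q)=E\Phi.$$
Then $\varphi(0)=0$ and $\varphi(1/2)=R(G)$.

Flipping a coordinate at which $Y$ agrees with $a$ never decreases $\Phi$. It increases $\Phi$ by $2$ if $\hat a$ differs from $a$ there, and there are $(\rho(a,\hat a)-\Phi)/2$ such coordinates. The derivative $\varphi'(q)$ equals $(1-q)^{-1}$ times the expected sum of all these increments. Therefore $\varphi'\ge0$ and $\varphi'\ge E\rho(a,\hat a)-\varphi$. Writing $q=(1-t)/2$ and integrating, we get
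$$\int_0^1E\rho(a,\hat a)\,dt\le3R(G).$$

Let $\beta_j=2^j\beta$, and choose $J\ge0$ with $1/8<\beta_J\le1/4$. For $0\le j\le J$ and any set $b$, let $\Pi_{b,j}$ be the law of $Y$ started from $b$, with $t$ uniform on $[\beta_j,2\beta_j]$. Let $r_j(a)$ be the mean of $\rho(a,\hat a)$ under $\Pi_{a,j}$. Then, for every $a\in G$,
$$\sum_{j=0}^J\beta_jr_j(a)\le3R(G). \tag{5.1}$$

*Centers.* Fix $j$ and scan $G$ in order of increasing $r_j$. Keep $g$ if its ball $\{b\in G:\rho(b,g)\le2r_j(g)\}$ is disjoint from the balls of the members already kept. Every $a$ then has a kept member $c_j(a)$ within distance $4r_j(a)$.

For a kept $g$, let $W_g$ be the event that $\hat a$ lies in its ball. These events are disjoint, and $\Pi_{g,j}(W_g)\ge1/2$ by Markov's inequality.

Let $c$ be any set. For fixed $t\le2\beta_j$, the likelihood ratio of the law started from $g$ to the law started from $c$ has second moment
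$$\Big(1+\frac{4t^2}{1-t^2}\Big)^{\rho(g,c)}\le e^{22\beta_j^2\rho(g,c)}.$$
The Cauchy–Schwarz inequality gives $1/4\le\Pi_{c,j}(W_g)\,e^{22\beta_j^2\rho(g,c)}$. Consequently,
$$\sum_{g\text{ kept}}e^{-22\beta_j^2\rho(g,c)}\le4. \tag{5.2}$$

*Clusters.* Put $n_j(a)=\lceil4\beta_j^2r_j(a)\rceil$. A cell of level $j$ consists of all $a$ with given values of $(c_i,n_i)$ for $0\le i\le j$. It lies within distance $n_j/\beta_j^2$ of $c_j$. Regard $G$ as the cell of level $-1$, with center $c_{-1}$ and $n_{-1}=\beta^2\operatorname{rad}G/4$.

Every child of a cell of level $j-1$ satisfies $\beta_j^2\rho(c_j,c_{j-1})\le n_j+4n_{j-1}$. By (5.2), at most $4e^{22n+88n_{j-1}}$ children have $n_j=n$. Hence
$$\sum_{\text{children}}e^{-23n_j}\le e^{2+88n_{j-1}} .$$

Use these cells in (3.1). At levels $j<J$ take the second entry, whose exponential factor is at most $e^{n_j/4}$. At level $J$ take the first entry, which is at most $e^{8n_J}$. Bound each sum over children by $e^{2+88n_{j-1}}$ times the maximum of $e^{23n_j}$ times the summand. This gives
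$$\ln D_\beta(G)\le\max_a\sum_{j=0}^J2^{-j}(2+88n_{j-1}+31n_j)\le4+22\beta^2\operatorname{rad}G+75\max_a\sum_{j=0}^J2^{-j}n_j .$$
By (5.1), the last sum is at most $2+12\beta R(G)$. ∎

**Theorem 6.** *There is a constant $K$, depending only on $\tau$, such that for every nonempty family $A$ and all $\varepsilon$ and $\sigma$,*
$$\frac{U(A)}\gamma\le\frac{B(A)}\gamma\le\Big(\frac{e\,U(A)}\gamma\Big)^K,\qquad\text{where }\gamma=\min_{a\in A}\gamma_a. \tag{5.3}$$

**Proof.** The left inequality is part of Theorem 3. Put $z=1+\ln(U(A)/\gamma)$. We prove $B(A)\le e^{Kz}\gamma$ using only
$$z\ge1,\qquad\gamma\le\gamma_a\le U(A)\le e^z\gamma .$$
These conditions pass to subfamilies, and $B$ is subadditive. By the symmetry of Section 3, we may therefore assume that $|a|\le L/2$ for all $a$.

Let $M\ge14$ be a constant, depending only on $\tau$, to be fixed in Step 2. If $\theta_a^2|a|\le Mz$ for some $a$, then Lemma 4(c) gives $B(A)\le1\le e^{Kz}\gamma$. So assume that
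$$\theta_a^2|a|>Mz\quad\text{for all }a\in A. \tag{5.4}$$

*Step 1: there are few clusters.* Take a maximal subfamily $\mathcal N$ such that $\mathsf P(\Omega_c\cap\Omega_{c'})\le\gamma e^{-z}/2$ for distinct $c,c'\in\mathcal N$. Put $\Sigma=\sum_{c\in\mathcal N}\gamma_c\ge|\mathcal N|\gamma$. The Cauchy–Schwarz inequality for the sum of the indicators of the $\Omega_c$ gives
$$\Sigma^2\le e^z\gamma\,\big(\Sigma+|\mathcal N|^2\gamma e^{-z}/2\big)\le e^z\gamma\Sigma+\Sigma^2/2 .$$
Thus $|\mathcal N|\le2e^z$.

By maximality, each $a\in A$ can be assigned to some $c\in\mathcal N$ with $\mathsf P(\Omega_a\cap\Omega_c)>\gamma e^{-z}/2$. Fix $c$, let $G$ be its cluster, and write $m=|c|$ and $\theta=\theta_c$. It suffices to prove $B(G)\le e^{Kz}\gamma$.

*Step 2: each cluster is small.* Let $a\in G$, $a\ne c$, and $\rho=\rho(a,c)$. Condition on $\delta_a=\vartheta|a|$, where $\vartheta\ge0$. Then $S\cap a$ and $S\setminus a$ are independent uniform subsets of fixed sizes. An object of $a$ belongs to $S$ with probability $p-\vartheta$. For any other object this probability lies in $[p,p+\vartheta]$.

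Hence $\delta_a-\delta_c$ has conditional mean between $\vartheta|a\setminus c|$ and $\vartheta\rho$, and conditional variance at most $\rho/4$. By [19], it deviates from this mean by $x$ or more in a given direction with probability at most $e^{-2x^2/\rho}$. The same holds with $a$ and $c$ exchanged.

Put $\theta_*=\min(\theta_a,\theta_c)$. These conditional means of $\delta_a-\delta_c$ are at least $\theta_*|a\setminus c|$ on $\Omega_a$, and at most $-\theta_*|c\setminus a|$ on $\Omega_c$. Splitting at the midpoint of these two numbers, we obtain
$$\gamma e^{-z}/2<\mathsf P(\Omega_a\cap\Omega_c)\le(\gamma_a+\gamma_c)\,e^{-\theta_*^2\rho/2}.$$
So $\theta_*^2\rho\le7z$.

By (5.4), one of $|a|,|c|$ is at least $2\rho$. Thus both are at least $\rho$, and their ratio lies in $[1/2,2]$. Since $|\ln\gamma_a-\ln\gamma_c|\le z$, Lemma 4(c) and (5.4) give $\theta_a^2|a|\le K\theta_c^2|c|$, and likewise with $a$ and $c$ exchanged. Hence $1/K\le\theta_a/\theta\le K$.

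Given $\Omega_a$, Chebyshev's inequality shows that $\delta_c\ge u_a-\theta_a\rho-\sqrt\rho$ with probability at least $3/4$. Write the right side as $u_c+y$. Then $H_m(s_c-y)\ge\frac34\gamma_a\ge e^{-2z}\gamma_c$, so $y\le2z/\theta$ by Lemma 4(a). This argument also applies with $a$ and $c$ exchanged.

We conclude that there is $K_1\ge1$, depending on $\tau$ but not on $M$, such that for all $a\in G$,
$$\theta_a\le K_1\theta,\qquad\rho(a,c)\le r:=K_1z/\theta^2,\qquad|u_a-u_c|\le\theta r. \tag{5.5}$$
Note that $\sqrt r\le\theta r$. Now fix $\theta_0=\tau/(128K_1)$ and $M=6K_1/\theta_0$.

*Step 3: the case $\theta\le\theta_0$.* We first show that $R(G)\le Kz/\theta$. Condition on $|c\cap S|=j$, where $s_c\le j\le pm$. Call $c$ and its complement the two blocks. The vector $\pi$ of inclusion probabilities satisfies $|\pi_i-p|\le\theta\le\tau/2$. Consider
$$F=\max_{a\in G}(\delta_a-\delta_c)=\max_{a\in G}\langle S-p\mathbf 1,\,c-a\rangle .$$

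Let $\xi$ be a vector of independent signs, and let $\bar\xi$ be the vector of its block averages. The vector $\pi+\frac\tau4(\xi-\bar\xi)$ lies in $[0,1]^L$ and has block sums $j$ and $l-j$. It is therefore the mean of a random set with these block sizes. By averaging over permutations within blocks, choose this random set equivariantly in $\xi$. Its unconditional law is then uniform, which is the conditional law of $S$.

On a block of size $n$, the vector $\bar\xi$ contributes at most $n^{-1/2}\min(n,r)\le\sqrt r$ to $E\max_a|\langle\bar\xi,c-a\rangle|$. Jensen's inequality now gives
$$EF\ge\tfrac\tau4\big(R(G)-2\sqrt r\big)-\theta r .$$

For a uniform subset of fixed size of an $n$-element set, the spectral gap of the Bernoulli–Laplace model [20] gives
$$\operatorname{Var}F\le\frac1n\,E\sum_{S'}\big(F(S)-F(S'))_+^2,$$
where $S'$ ranges over the sets obtained from $S$ by one exchange. Let $a$ be a maximizer at $S$. An exchange within a block lowers $F$ by at most one, and only if it involves an object of $a\triangle c$. Each such object takes part in at most $n$ exchanges. Adding the contributions of the two independent blocks by the Efron–Stein inequality, we get $\operatorname{Var}F\le r$.

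Thus $F\ge\tau R(G)/4-4\theta r$ with conditional probability at least $3/4$. When this happens, (5.5) shows that $S$ lies in some $\Omega_a$, provided that
$$j-s_c\le y:=\tau R(G)/4-5\theta r.$$

Put $w=\lceil5z/\theta\rceil$. By (5.4), $w\le\theta m/2$. If $y\ge w$, then Lemma 4(a), applied at the threshold $s_c+w$, gives
$$U(A)\ge\tfrac34H_m(s_c+w)\ge\tfrac34e^{\theta w/2}\gamma_c>e^z\gamma,$$
a contradiction. Hence $y<w$, and so $R(G)\le Kz/\theta$.

Take $\beta=32K_1\theta/\tau\le1/4$. Since $|a|^{-1/2}\le\theta_a\le K_1\theta$, Lemma 4(b) gives $\Gamma_\beta(G)\le\frac43e^z\gamma$. Lemma 5 and (5.5) give $D_\beta(G)\le e^{Kz}$. The first price of $G$ is therefore at most $e^{Kz}\gamma$.

*Step 4: the case $\theta>\theta_0$.* Now $r\le Kz$. By (5.4) and the choice of $M$, we have $r\le\theta_0m/6\le\tau L/2$.

Split $G$ according to the value of $t=s_a+|c\setminus a|$. By (5.5), $|t-s_c|\le3r\le\theta m/2$, so there are at most $6r+1$ classes. Fix one class. For its members $\Omega_a\subseteq\{|c\cap S|\le t\}$, so $H_m(t)>0$. Lemma 4(a) gives $H_m(t)\le2h_m(t)/\theta_0$.

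For $T\subseteq X^L$, let $W_T$ be the event that $T\cap c\subseteq S$ and $(T\setminus c)\cap S=\varnothing$. Put $x=|T\cap c|$ and $y=|T\setminus c|$. In terms of falling factorials,
$$\mathsf P(W_T\mid|c\cap S|=j)=\frac{(j)_x}{(m)_x}\cdot\frac{(k-m+j)_y}{(L-m)_y}.$$
This is nondecreasing in $j$. Denote its value at $j=t$ by $q(T)$. The two factors are log-concave in $x$ and in $y$, respectively, so
$$q(T\cup T')\,q(T\cap T')\le q(T)\,q(T').$$

Put $T_a=a\triangle c$. On the fixed class, choose weights $\omega_a\ge0$ with the largest total $\omega$ subject to
$$\sum_{a:\,T_a\supseteq T}\omega_a\le q(T)\quad\text{for all }T .$$
Each $T_a$ contains a set $T$ whose constraint is an equality, since otherwise $\omega_a$ could be increased. Assign $a$ to one such $T$, and let $\mathcal T$ be the collection of sets used. Each $T_a$ has at most $2^r$ subsets, so $\sum_{T\in\mathcal T}q(T)\le2^r\omega$.

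Given $|c\cap S|=t$, the variable $\sum_{\omega_a>0}\omega_a\mathbf 1_{W_{T_a}}/q(T_a)$ has mean $\omega$. Its second moment is at most
$$\sum_{\omega_a,\omega_b>0}\frac{\omega_a\omega_b}{q(T_a\cap T_b)}\le2^r\omega,$$
as one sees by grouping the $b$ according to $T_a\cap T_b$. So some $W_{T_a}$ occurs with conditional probability at least $2^{-r}\omega$. In that case $|a\cap S|=t-|c\setminus a|=s_a$, and so $S\in\Omega_a$. Therefore
$$h_m(t)\sum_{T\in\mathcal T}q(T)\le4^r\,U(A). \tag{5.6}$$

For the algorithms assigned to $T$, use the second price with $g=c\triangle T$. They all satisfy $s_a+|g\setminus a|=t-x$, so this price is at most $H_{|g|}(t-x)$.

The event $W_T$ puts $x$ given objects outside $g$ into $S$ and keeps $y$ given objects of $g$ out of $S$. Its conditional probability is thus nonincreasing in $|g\cap S|$. Hence $W_T$ is positively correlated with the event $|g\cap S|\le t-x$. Moreover, $\mathsf P(W_T)=(l)_x(k)_y/(L)_{x+y}\ge(\tau/2)^r$, and $|g\cap S|=|c\cap S|-x$ on $W_T$. It follows that
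$$(\tau/2)^rH_{|g|}(t-x)\le\mathsf P(W_T,\ |c\cap S|\le t)\le H_m(t)\,q(T)\le\frac2{\theta_0}h_m(t)\,q(T).$$

Sum over $T$ using (5.6), and then over the classes:
$$B(G)\le(6r+1)\,\frac2{\theta_0}\Big(\frac8\tau\Big)^rU(A)\le e^{Kz}\gamma .\qquad∎$$

When the tails $\gamma_a$ vary widely, we group the algorithms by their tails. For $i\ge0$, put
$$A_i=\{a\in A:2^{-i-1}<\gamma_a\le2^{-i}\},\qquad\Delta_i^*=2^iB(A_i)\le|A_i| .$$

**Corollary 1.** *Every learning method satisfies*
$$Q\le\sum_i2^{-i}\Delta_i^*\le\Delta\,\Gamma .$$
*Conversely, some method with outputs in the same local family and incorrectness degree at most $\sigma$ satisfies*
$$Q\ge\frac1{12}\sum_i2^{-i}(\Delta_i^*)^{\kappa},$$
*where $\kappa>0$ depends only on $\tau$.*

**Proof.** The first claim is Theorem 3 applied to each $A_i$.

For the second, assume $A\neq\varnothing$ and take the method with $Q=U(A)$. Theorem 6 gives $2^{-i}(\Delta_i^*)^{1/K}\le2eU(A)$. If $i_0$ is the first index with $A_{i_0}\ne\varnothing$, then also $2^{-i}\le2^{1+i_0-i}U(A)$. Put $\kappa=1/(2K)$ and take the geometric mean of these inequalities:
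$$2^{-i}(\Delta_i^*)^\kappa\le2\sqrt e\;2^{(i_0-i)/2}\,U(A).$$
The sum of the right side over $i\ge i_0$ is less than $12\,U(A)$. ∎

## 6. CONSEQUENCES AND COMPARISONS

**1. Finite VC-dimension.** Here the factor $(eL/d)^d$ can be replaced with one that depends on $L$ only through $\varepsilon^2L$. This is a finite-population counterpart of [10] with the exact tail.

**Corollary 2.** *Suppose the local family shatters no set of more than $d$ objects, where $1\le d\le L$. Then every subfamily $G$ satisfies*
$$D_\beta(G)\le e(d+1)(40\beta^2L/d)^d\quad\text{whenever }\beta^2L\ge3d/2.$$
*Moreover, $Q\le(K+K\varepsilon^2L/d)^d\,\Gamma^l_L(\varepsilon,1)$.*

**Proof.** Let $r_j=4^{-j}\cdot3d/(2\beta^2)$, and let $\mathcal N_j\subseteq G$ be a maximal subfamily with pairwise distances greater than $r_j$. Haussler's packing theorem [21] gives $|\mathcal N_j|\le e(d+1)(2eL/r_j)^d$.

Link each member of $\mathcal N_{j+1}$ to a nearest member of $\mathcal N_j$. This produces nested cells, with radius at most $4r_j/3$ at level $j$. Let $X_j$ be the sum of $D_{2^j\beta}$ over the cells of level $j-1$, with $X_0=D_\beta(G)$. By (3.1) and the Cauchy–Schwarz inequality, $X_j\le e^{d/2}\sqrt{|\mathcal N_j|X_{j+1}}$. Since $X_j\le|G|$, iteration gives
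$$X_0\le e^d\prod_{j\ge0}|\mathcal N_j|^{2^{-j-1}}\le e(d+1)\Big(\frac{16e^2\beta^2L}{3d}\Big)^d.$$
This proves the first claim.

For the second, take $\sigma=1$ and $\lambda=\varepsilon+\sqrt{d/L}$. If $\lambda$ exceeds a small constant depending on $\tau$, then (1.1) and Sauer's bound $\Delta\le(eL/d)^d$ suffice. Otherwise, note that $\varepsilon\tau L/2\le u_a\le\varepsilon L+1$. Lemma 4(c) with $m=\lfloor L/2\rfloor$ gives $\Gamma\ge e^{-K(1+\varepsilon^2L)}$.

Choose a large constant $K_2$, and split $A$ into two clusters. For the sets with $\min(|a|,L-|a|)\le L/K_2^2$, take $\beta=K_2\lambda$. By (3.2),
$$\Gamma_\beta\le\exp(-K_2\tau\varepsilon^2L/2+\lambda^2L/8)\le Ke^d\,\Gamma.$$
For the other sets, Lemma 4(b) with $\beta=K_3\lambda$ and $K_3$ large gives $\Gamma_\beta\le\frac43\Gamma$. Apply Theorem 3 and the first claim to both clusters. ∎

**2. Rademacher complexity.** Let $u=\min_{a\in A}u_a>900R(A)$ and $m=\max_{a\in A}|a|$. Lemma 5 and (3.2), with $\beta=(u-900R(A))/(45m)$, give
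$$B(A)\le\exp\Big(154-\frac{(u-900R(A))^2}{90m}\Big).$$
Up to constants, the cluster bound thus contains the sub-Gaussian bound based on Rademacher complexity.

**3. A separating example.** Let $l=k=n^6$, $\varepsilon=n^{-2}$, and $\sigma=1$, with $n$ large. Take a set $c$ of size $l$ and $n^3$ disjoint pairs of objects, each with exactly one object in $c$. Take a binary code of length $n^3$ with $2^n$ words and minimum distance at least $n^3/4$. Each word defines a set, obtained from $c$ by exchanging the objects in the pairs it marks. Let $G$ be the family of these sets, and let $A$ consist of them and their complements.

All algorithms have the same tail $\gamma$, and Lemma 4(b) applies with $\beta\asymp n^{-2}$. In (3.1), keep $G$ whole for $J=\lceil\log_2n\rceil$ steps and then split it into singletons. This gives
$$\ln D_\beta(G)\le2^J\beta^2n^3/2+2^{-J}n\ln2=O(1).$$
The complements behave identically. Hence $B(A)=O(\gamma)$, which is the true order of $U(A)$.

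Bound (1.1) and the splitting and connectivity bound both give $2^{n+1}\gamma$ for this family. Clustering at one scale, with only the first entry of (3.1), loses a factor $e^{\Omega(n)}$, because any cluster with two members has radius at least $n^3/4$.

Concentration around the mean loses as much, since $w=\mathsf E\max_a\delta_a\ge\mathsf E|\delta_c|\asymp n^3$. Even if the fluctuation about $w$ were granted the exact tail of one algorithm, the resulting bound $H_l(s_c+w)$ would be at least $e^{\Omega(n)}\gamma$ by Lemma 4(a).

**4. Rarely returned algorithms.** Let $\sigma=1$, and let $\pi(G)$ be the fraction of partitions on which $\mu$ returns a member of $G$. Then
$$Q\le\min_{G\subseteq A}\big(\pi(A\setminus G)+U(G)\big).$$
Some method with the same output frequencies attains equality. To see this, join $\binom Ll\pi(\{a\})$ copies of each $a$ to the partitions in $\Omega_a$ and apply the deficiency form of Hall's theorem. The unmatched partitions receive the remaining outputs.

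Corollary 1 estimates each $U(G)$ from both sides. We therefore obtain two-sided bounds also when the frequency of every output is prescribed.

## 7. WHAT REMAINS OF THE OVERESTIMATION

Three sources of loss are identified in [1]: ignoring localization, replacing the hypergeometric tail with an exponential, and factoring the functional into a count and a tail. Bound (1.1) removes the first two. Theorems 3 and 6 control the third. For a family whose algorithms have a common tail $\gamma$, the logarithms of $eB(A)/\gamma$ and $eU(A)/\gamma$ agree up to a constant factor. In particular, for a fixed ratio $l/k$, the new complexity factor is bounded, or polynomial in $L$, exactly when the true worst-case factor is.

Three limitations remain. The exponent $K$ produced by the proof is large, and it grows as $l/k$ tends to $0$ or $\infty$. We give no efficient algorithm for finding the best clustering. Finally, the converse concerns the worst method with given outputs, so further knowledge of how a method chooses among them, as used in [2, 3], can still lead to smaller bounds.
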